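# A SHORT PROOF FOR LEXICOGRAPHICALLY MAXIMUM EVACUATION ON UNIFORM PATH LENGTH NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the safe destination cannot receive every evacuee in time, shelters of limited capacity may be filled in order of priority. Bhandari and Khadka asserted that this lexicographically maximum dynamic flow problem, with one source, discrete time and integral data, is solvable in strongly polynomial time on uniform path length (UPL) networks. We prove this with a different algorithm, using two short lemmas and textbook facts on static flows. For $n$ vertices, $m$ arcs and $r$ terminals, the algorithm takes $O(r^4nm^2)$ arithmetic operations, with integer division counted as one operation. It returns an integral flow made of temporally repeated paths. This flow never waits on the way, yet it is optimal among all flows that may wait.

**Keywords:** Uniform path length network, Lexicographically maximum flow, Vertex capacities, Evacuation planning

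**AMS Subject Classification:** 90B10, 90B06, 90B20

## 1. Introduction

An evacuation can be modeled as a flow that leaves a danger zone and moves over time through a road network. If the roads to the safe destination are too narrow, further evacuees can be taken to intermediate shelters. Each shelter holds a limited number of people, and some shelters are preferred to others. The planner first maximizes the number of people at the destination, then the number at the best shelter, and so on. This is the lexicographically maximum dynamic flow (LexMDF) problem.

Ford and Fulkerson [9] solved the case of one terminal by repeating a static flow over time. Minieka [15] and Megiddo [14] treated static flows with prioritized terminals. Bhandari, Khadka, Ruzika and Schäfer [5] studied the dynamic problem with vertex capacities and gave a pseudo-polynomial algorithm. The main result of Bhandari and Khadka [4, Theorems 3.1 and 3.2] is that the problem is solvable in strongly polynomial time on UPL networks, with the stated bound $O(n^5m^3\log n+n^2m+n\log T)$ for time horizon $T$. Their argument has six lemmas and uses minimum cost circulations, residual networks rebuilt for different time intervals, and bisection. Another route, which is not confined to UPL networks, goes through the transshipment algorithm of Hoppe and Tardos [12] (see also [2]). It requires submodular function minimization and parametric search.

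This paper gives a direct proof. We solve one static problem of polynomial size, split its solution into a few integral flows (Lemma 3.1), and show by counting that no dynamic flow does better (Lemma 3.2). The model and the class of networks are those of [4]. The operation count is at most $O(n^5m^2)$ and does not depend on $T$. We do not prove optimality of the particular procedure in [4]: as we read it, that procedure fails on a network with six vertices (Remark 3.1). The earliest arrival and quickest variants in [4] are not treated here.

Several of the ideas are known. Merging time steps in UPL networks is due to Hall, Hippler and Skutella [11], who studied fractional multicommodity flows. See also Kamiyama, Katoh and Takizawa [13] and, for uniform arc lengths, Chawla and Sheridan [6]. Opening terminals one at a time is the method of [14, 15]. Lemma 3.1 is an elementary case of the decomposition theorems of Baum and Trotter [3] and Gijswijt and Regts [10], proved by the peeling argument familiar from the Birkhoff–von Neumann theorem. Lemma 3.2 uses a cut over time in the sense of [9], and the fact that waiting does not help is known in greater generality [8]. None of these theorems is assumed. Our contribution is the short complete argument, in which one count deals with waiting, directed cycles and vertex capacities together.

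Section 2 fixes the model, Section 3 contains the algorithm and its proof, and Section 4 concludes.

## 2. Model discussion

Let $G=(V,A)$ be a loopless directed graph with $n$ vertices and $m$ arcs, arc capacities $u:A\to\mathbb N_0$, positive transit times $\tau:A\to\mathbb N$, and a source $s$. The terminals $S=\{v_1,\dots,v_r\}\subseteq V\setminus\{s\}$ are listed by decreasing priority. The sink $d=v_1$ has capacity $k(d)=\infty$, and every other terminal $v$ has a capacity $k(v)\in\mathbb N_0$. Time runs through $\mathcal T=\{0,\dots,T\}$. We write $\mathcal N=(G,u,k,\tau,s,d,T)$.

A *dynamic flow* $f$ specifies the number $f(a,t)\in\{0,\dots,u(a)\}$ of units entering arc $a$ at time $t\ge0$, with $f(a,t)=0$ for $t>T-\tau(a)$. Its excess is

$$
ex_f(v,t)=\sum_{a\in\delta^-(v)}\ \sum_{\xi=0}^{t-\tau(a)}f(a,\xi)\;-\sum_{a\in\delta^+(v)}\ \sum_{\xi=0}^{t}f(a,\xi), \tag{1}
$$

where $\delta^-(v)$ and $\delta^+(v)$ are the sets of arcs entering and leaving $v$. Thus $ex_f(v,-1)=0$, and $ex_f(v,t)=ex_f(v,T)$ for $t\ge T$. The flow is *feasible* if

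$$
\begin{aligned}
ex_f(v,t)&\ge0 &&\text{for } v\ne s \text{ and all } t,\\
ex_f(v,T)&\le k(v) &&\text{for } v\in S,\\
ex_f(v,T)&=0 &&\text{for } v\notin S\cup\{s\}.
\end{aligned} \tag{2}
$$

In particular, units may wait at any vertex. The LexMDF problem asks for a feasible $f$ that lexicographically maximizes $(ex_f(v_1,T),\dots,ex_f(v_r,T))$.

A vertex that is unreachable from $s$ never receives flow, so we assume that there is none. Then $r<n\le m+1$.

We use two textbook facts about a static network with $p$ vertices and $q$ arcs [1, 7].

**(F1)** Suppose that the capacities are integral or infinite and that some source–sink cut is finite. Starting from any feasible integral flow, augmentation along shortest augmenting paths stops after $O(pq^2)$ operations. The result is an integral maximum flow, and its value equals the capacity of a cut.

**(F2)** A nonnegative integral circulation can be written, in $O(pq)$ operations, as a sum of at most $q$ simple directed cycles with positive integral weights.

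## 3. Solution to LexMDF problem on UPL network

The network $\mathcal N$ has *uniform path lengths* if, for each vertex $v$, all directed $s$–$v$ paths have the same transit time $\ell(v)$. Paths are simple, and $G$ may contain cycles. Since $\ell(v)$ is also the distance from $s$ to $v$,

$$
\ell(s)=0,\qquad \ell(w)\le \ell(v)+\tau(a)\quad\text{for every } a=(v,w)\in A. \tag{3}
$$

A unit that leaves $s$ at time $\theta$ and follows a path without waiting passes each vertex $v$ of that path at time $\theta+\ell(v)$. Such units compete for an arc only if they depart together. We therefore choose one static flow for each departure time, and group the departure times from which the same terminals can be reached.

### 3.1. Construction of the static networks $H_i$

Call a terminal $v$ *open* at $\theta\in\mathcal T$ if $\theta+\ell(v)\le T$. Partition $\mathcal T$ into maximal intervals, called *blocks*, on which the set of open terminals is constant. This set shrinks as $\theta$ grows, so there are at most $r+1$ blocks. Let $|I|$ be the number of time steps in block $I$.

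The network $H_0$ consists of the following parts.

- For each block $I$ there is a copy of $G$ with vertices $v^I$ and arcs $a^I$, where $a^I$ has capacity $|I|\,u(a)$. All the vertices $s^I$ are identified with one source $s$.
- For each terminal $v$ there is a vertex $\bar v$, with an arc $(v^I,\bar v)$ of infinite capacity for every block $I$ on which $v$ is open.
- There is a sink $z$.

For $i=1,\dots,r$, the network $H_i$ arises from $H_{i-1}$ by adding the arc $(\bar v_i,z)$ with capacity $k(v_i)$. In each $H_i$, the arcs leaving $s$ form a finite cut.

Let $G_I$ be $G$ together with a new *return arc* from $v$ to $s$ for each terminal $v$ open on $I$. Given an $s$–$z$ flow $g$ in $H_r$, define $g_I$ on $G_I$ by placing $g(a^I)$ on each $a\in A$ and $g(v^I,\bar v)$ on the return arc of $v$. Flow is conserved at every vertex other than $s$, and hence also at $s$. So $g_I$ is a circulation.

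### 3.2. Rounding and repetition technique

The average $g_I/|I|$ respects the capacities $u$, but it need not be integral. The following procedure splits a nonnegative integral circulation $x$ into $N\ge1$ nearly equal integral circulations, recording identical ones together. While $N>0$:

1. Find an integral circulation $h$ with $\lfloor x/N\rfloor\le h\le\lceil x/N\rceil$ on every arc.
2. Put $N'=\max_a|x(a)-Nh(a)|$, and record $h$ with multiplicity $\lambda=N-N'$.
3. Replace $(x,N)$ by $(x-\lambda h,\,N')$.

---

**Algorithm 1. LexMDF on a UPL network**

1. Compute $\ell$, the blocks and $H_0$. Set $g=0$.
2. For $i=1,\dots,r$, augment $g$ along shortest augmenting paths until it is a maximum $s$–$z$ flow in $H_i$.
3. For each block $I$, apply the rounding and repetition technique to $(g_I,|I|)$. For the recorded pairs $(h_j,\lambda_j)$, divide $I$ into consecutive intervals $I_j$ with $|I_j|=\lambda_j$.
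4. Decompose each $h_j$ by (F2) and discard the cycles without a return arc. Each remaining cycle consists of an $s$–$v$ path in $G$ and the return arc of a terminal $v$. At every time in $I_j$, dispatch along this path as many units as the weight of the cycle. They travel without waiting and stay at $v$.

---

The output is the list of these paths, each with its weight and its interval of departure times.

**Example 3.1.** Let $T=3$ and $V=\{s,y,v_1,v_2,v_3,v_4\}$, where $v_1,\dots,v_4$ have capacities $\infty,1,1,2$. The arcs are given in the table. Every terminal has $\ell=2$, so all terminals are open on the block $I=\{0,1\}$ and none is open on $\{2,3\}$. Step 2 gives $g_I$, and Step 3 splits it into $h_1$ and $h_2$.

| | $(s,v_1)$ | $(s,y)$ | $(y,v_2)$ | $(y,v_3)$ | $(y,v_4)$ |
|---|---|---|---|---|---|
| capacity | 1 | 2 | 1 | 1 | 1 |
| transit time | 2 | 1 | 1 | 1 | 1 |
| $g_I$ | 2 | 4 | 1 | 1 | 2 |
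| $h_1$, departure time 0 | 1 | 2 | 1 | 0 | 1 |
| $h_2$, departure time 1 | 1 | 2 | 0 | 1 | 1 |

The terminals receive $(2,1,1,2)$.

**Remark 3.1.** As we read it, the repetition rule in [4, Section 3.2] gives each terminal the latest available departure times, never revises them, and uses no waiting. In Example 3.1 it dispatches the units for both $v_2$ and $v_3$ at time 1, which fills $(s,y)$ at that time. Then $v_4$ can be served only from departure time 0, and it receives at most one unit instead of two. Algorithm 1 avoids this by fixing departure times only after all terminals have been processed.

**Lemma 3.1.** *Let $x$ be a nonnegative integral circulation in a loopless digraph with $n$ vertices and $q\ge1$ arcs, and let $N\in\mathbb N$. In $O(nq^2)$ operations, the rounding and repetition technique returns at most $q+1$ integral circulations $h_j$ and positive integers $\lambda_j$ with*

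$$
\sum_j\lambda_j=N,\qquad \sum_j\lambda_jh_j=x,\qquad \lfloor x/N\rfloor\le h_j\le\lceil x/N\rceil .
$$

*Proof.* Call an arc *fractional* if its value is not a multiple of $N$. To find $h$, work on a copy of $x$. By conservation, no vertex meets exactly one fractional arc. So, while fractional arcs exist, walking along them finds an undirected cycle in $O(n)$ steps. Push flow around this cycle until the first of its arcs reaches a multiple of $N$. No value passes a multiple of $N$, and each push reduces the number of fractional arcs. After $O(nq)$ operations the copy equals $Nh$ for a circulation $h$ of the required kind.

Clearly $0\le N'<N$, so $\lambda\ge1$. If $N'=0$, then $x=Nh$ and we are done. Otherwise $x'=x-\lambda h$ is an integral circulation, and

$$
\frac{x'}{N'}=h+\frac{x-Nh}{N'} .
$$

On every arc, the last fraction has absolute value at most 1 and the same sign (possibly zero) as $x/N-h$. Hence

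$$
\lfloor x/N\rfloor\le x'/N'\le\lceil x/N\rceil .
$$

So all later circulations obey the original bounds, and $x'/N'$ is integral wherever $x/N$ is. On an arc attaining the maximum $N'$, the value $x/N$ is not integral, whereas $x'/N'=h\pm1$ is. Thus $(x',N')$ has fewer fractional arcs than $(x,N)$, and the procedure stops after at most $q+1$ rounds. The two sums telescope. ∎

**Lemma 3.2.** *For every feasible dynamic flow $f$ and every $i$, the sum $\sum_{j\le i}ex_f(v_j,T)$ is at most the capacity of any $s$–$z$ cut in $H_i$.*

*Proof.* Let $U$ be the sink side of a cut of finite capacity, so that $z\in U$ and $s\notin U$. Write this capacity as $C+K$, where $C$ comes from the arcs $a^I$ entering $U$ and $K$ from the arcs $(\bar v_j,z)$ entering $U$. Count the time steps that each vertex of $G$ spends in $U$:

$$
\alpha(v)=\sum_{I:\ v^I\in U}|I|,\qquad \pi(v)=\ell(v)+\alpha(v).
$$

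Consider

$$
\Phi=\sum_{v\in V}ex_f(v,\pi(v)-1).
$$

The term for $s$ is zero because $\pi(s)=0$. All other terms are nonnegative by (2).

By (1), an arc $a=(v,w)$ contributes to $\Phi$ the amount

$$
\begin{aligned}
\sum_{0\le\xi<\pi(w)-\tau(a)}f(a,\xi)-\sum_{0\le\xi<\pi(v)}f(a,\xi)
&\le u(a)\max\{0,\ \pi(w)-\tau(a)-\pi(v)\}\\
&\le u(a)\max\{0,\ \alpha(w)-\alpha(v)\}\\
&\le \sum_{I:\ v^I\notin U,\ w^I\in U}|I|\,u(a),
\end{aligned}
$$

where the second inequality uses (3). Summing over all arcs gives $\Phi\le C$.

Now let $j\le i$. If $\bar v_j\notin U$, then $ex_f(v_j,T)\le k(v_j)$, and $k(v_j)$ is a term of $K$. If $\bar v_j\in U$, then $v_j^I\in U$ for every block $I$ on which $v_j$ is open, because the cut is finite. In that case $\alpha(v_j)\ge T+1-\ell(v_j)$, so $\pi(v_j)-1\ge T$ and $ex_f(v_j,T)$ is a term of $\Phi$. Therefore

$$
\sum_{j\le i}ex_f(v_j,T)\le\Phi+K\le C+K. \qquad ∎
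$$

**Theorem 3.1.** *For every UPL network $\mathcal N$ with terminals $d=v_1\succ\dots\succ v_r$, the flow $f^*$ produced by Algorithm 1 is an optimal solution of the LexMDF problem.*

*Proof.* We first check feasibility. By Lemma 3.1, each departure time is assigned exactly one circulation $h_j$. Since $0\le g_I(a)\le|I|\,u(a)$ and $u(a)$ is an integer, $0\le h_j(a)\le u(a)$ for all $a\in A$. By the UPL property, all units entering $a=(v,w)$ at time $t$ left $s$ at time $t-\ell(v)$. They thus come from a single $h_j$, and $f^*(a,t)\le h_j(a)\le u(a)$.

Each unit goes to a terminal that is open at its departure time, so it arrives by time $T$. No unit waits on the way. Hence, for $v\ne s$, the excess $ex_{f^*}(v,t)$ counts the units with destination $v$ that have arrived by time $t$. It is nonnegative, and it is zero outside $S$. For $v\in S$, Lemma 3.1 applied on the return arcs and conservation at $\bar v$ give

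$$
ex_{f^*}(v,T)=\sum_{I:\ v\text{ open on }I}g(v^I,\bar v)=g(\bar v,z)\le k(v). \tag{4}
$$

So $f^*$ is feasible.

Let $M_i$ be the value of $g$ after round $i$ of Step 2. By (F1), $M_i$ is the capacity of a cut in $H_i$. An augmenting path ends on reaching $z$, so later rounds never reduce the flow on an arc into $z$. By (4) and Lemma 3.2, every feasible $f$ therefore satisfies

$$
\sum_{j\le i}ex_{f^*}(v_j,T)\ \ge\ M_i\ \ge\ \sum_{j\le i}ex_f(v_j,T)\qquad(i=1,\dots,r).
$$

If the excess vectors of $f^*$ and $f$ differ, this inequality at the first differing index shows that $f^*$ has the larger entry there. ∎

**Theorem 3.2.** *On a UPL network, Algorithm 1 uses $O(r^4nm^2)$ arithmetic operations, with integer division counted as one operation. All numbers have polynomial length, so the algorithm is strongly polynomial.*

*Proof.* The values $\ell(v)$ can be read from any search tree rooted at $s$, and the blocks are found by sorting the numbers $T-\ell(v_i)$. Each $H_i$ has $O(rn)$ vertices and $O(rm)$ arcs. By (F1), the $r$ rounds of Step 2 take $O(r^4nm^2)$ operations.

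There are $O(r)$ graphs $G_I$, each with $O(m)$ arcs. By Lemma 3.1 and (F2), Steps 3 and 4 take $O(rnm^2)$ operations and list $O(rm^2)$ paths.

Every number computed is an integer of absolute value at most a constant multiple of

$$
(T+1)\Bigl(1+\sum_{a\in A}u(a)\Bigr)+\sum_{a\in A}\tau(a)+\sum_{i\ge2}k(v_i),
$$

so its length is polynomial in the input size. ∎

## 4. Conclusions

On a single-source UPL network, the LexMDF problem reduces to $r$ static maximum flow computations followed by repeated rounding. The resulting plan holds evacuees only at their final terminals. It is therefore also optimal if waiting on the way is forbidden, or if the vertex capacities must hold at every time step. Lemma 3.2 does not use integrality of $f$, so fractional flows cannot do better either.

The correctness proof uses uniform path lengths only once, to keep units with different departure times apart. With $\ell$ taken as the distance from $s$, Lemma 3.2 holds on every network, although its bound need not be attained there.
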